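# Intermediate Eigenvalues of the Hessians of Convex Spectral Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a symmetric $C^2$ function on $\mathbb R^n$, and let $F=f\circ\lambda$ be the corresponding function of the eigenvalues of a symmetric matrix. Lewis and Sendov asked how the spectra of $\nabla^2f$ and $\nabla^2F$ are related, and proved that uniform bounds on the two extreme eigenvalues pass from $f$ to $F$. We determine how far this extends when $f$ is convex on all of $\mathbb R^n$. Given arbitrary uniform upper bounds on the $n$ eigenvalues of $\nabla^2f$, we find the best upper bound on each eigenvalue of $\nabla^2F$, up to an absolute constant. The answer is an explicit list made of the given bounds and their weighted harmonic means. For example, a uniform bound on the second eigenvalue of $\nabla^2f$ controls the $k$-th eigenvalue of $\nabla^2F$ if and only if $k\ge\lfloor n/2\rfloor+2$. For the same class of functions, the worst ratio between the suprema of the two Laplacians is $(1+o(1))n^2/(2\log n)$.

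## 1 Introduction

We study the curvature of a *spectral function*
$$F(Y)=f(\lambda(Y)),$$
where $\lambda(Y)$ lists the eigenvalues of a real symmetric $n\times n$ matrix and $f$ is unchanged by permutations of its arguments. Davis [4] proved that $F$ is convex exactly when $f$ is. The existence and form of its Hessian are treated in [1], [5], [9] and [10].

In [9, Section 7], Lewis and Sendov ask how the eigenvalues of the two Hessians are related. They observe that little can be said at a single point. Over a convex symmetric domain, however, the largest eigenvalues have the same supremum and the smallest have the same infimum [9, Theorem 7.2 and Remark 7.3]. We know of no corresponding result for the eigenvalues in between. If $f$ has only a few directions of large curvature at every point, how many can $F$ have?

Suppose that $f$ is convex and $C^2$ on $\mathbb R^n$, and that the $i$-th largest eigenvalue of $\nabla^2f$ never exceeds $a_i$. The answer is governed by the weighted harmonic means
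$$h_j=\frac{w_1+\cdots+w_j}{w_1/a_1+\cdots+w_j/a_j},\qquad w_i=\frac1{i(i+1)}.\tag{1}$$
Merge the $a_i$ and the $h_j$, the latter with the multiplicities given in Section 2, into one nonincreasing list. Theorem 4.1 says that the best bound on the $k$-th eigenvalue of $\nabla^2F$ lies between the $k$-th term of this list and $56$ times that term.

The lower bound shows that decay of the spectrum can be largely destroyed. With $a_i=i^{-3/4}$, the Frobenius norm of $\nabla^2f$ is bounded independently of $n$, yet $\nabla^2F$ can have $n(n-1)/2$ eigenvalues above an absolute positive constant. Theorem 4.1 also identifies exactly which eigenvalues of $\nabla^2F$ are controlled by a given eigenvalue of $\nabla^2f$. Section 5 solves the analogous problem for the trace, with the asymptotically exact constant. Section 6 shows that the upper bound fails without convexity, and also when the hypotheses are imposed only on a ball.

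Several ingredients have precedents. The maximum principle for an intermediate eigenvalue of the Hessian is part of the theory of Harvey and Lawson [7] and Blanc and Rossi [2]. We iterate it over the faces of a simplex. Our examples are assembled from smoothings of the maximum function in Nesterov's dual form [11]. A soft-max map that is piecewise linear in the sorted coordinates appears in [6]. Samakhoana and Grimmer [12] use the barycentres of nested faces to bound smoothing errors, and they also use the shifted entropy of our Section 5. Eigenvalues at widely separated scales are a classical source of counterexamples in perturbation theory, as in [3].

## 2 Notation and definitions

Throughout, $n\ge2$. The space $S^n$ of real symmetric matrices carries the inner product $\operatorname{tr}(AB)$ and has dimension $N=n(n+1)/2$. We regard Hessians as self-adjoint operators and write $\lambda_i$ for the $i$-th largest eigenvalue. The standard basis of $\mathbb R^n$ is $e^1,\dots,e^n$, and $\|x\|$ is the Euclidean norm. The nonincreasing rearrangement of $x$ is $\bar x$, and $\mathbb R^n_\downarrow=\{x:x=\bar x\}$. The letter $P$ denotes a permutation matrix.

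**Definition 2.1** *Let $a_1\ge\cdots\ge a_n>0$. A function $f:\mathbb R^n\to\mathbb R$ is **$a$-admissible** if it is symmetric, convex and $C^2$, and*
$$\lambda_i(\nabla^2f(x))\le a_i\qquad\text{for all }x\in\mathbb R^n,\ 1\le i\le n.$$
*For $1\le k\le N$, let $\Lambda_k(a)$ be the supremum of $\lambda_k(\nabla^2(f\circ\lambda)(Y))$ over all such $f$ and all $Y\in S^n$.*

In this notation, the result of Lewis and Sendov gives $\Lambda_1(a)=a_1$. The weights and means in (1) satisfy
$$w_1+\cdots+w_j=\frac j{j+1},\qquad a_1=h_1\ge h_2\ge\cdots,\qquad a_j\le h_j\le j^2a_j.$$

For $1\le j\le n$, consider partitions of $\{1,\dots,n\}$ into parts of size at most $j$. Let $E(j)$ be the largest possible number of pairs lying in a common part. Moving an element into a part at least as large as its own increases this number. Hence $E$ is strictly increasing, and
$$E(j)=u\binom j2+\binom v2,\qquad\text{where }n=uj+v,\ 0\le v<j.$$
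In particular $E(1)=0$, $E(2)=\lfloor n/2\rfloor$ and $E(n)=\binom n2$.

**Definition 2.2** *Take the numbers $a_1,\dots,a_n$ together with $E(j+1)-E(j)$ copies of $h_j$, for $j=1,\dots,n-1$. Their nonincreasing rearrangement is denoted by $s_1(a)\ge\cdots\ge s_N(a)$.*

## 3 Supporting results

We take the following from [10] and [9, Theorem 4.1 and Corollary 4.15].

**Theorem 3.1** *If $f$ is symmetric and $C^2$, then $f\circ\lambda$ is $C^2$. If $Y$ has distinct eigenvalues $\mu_1,\dots,\mu_n$ and $b=\nabla f(\mu)$, then the spectrum of $\nabla^2(f\circ\lambda)(Y)$ consists of the spectrum of $\nabla^2f(\mu)$ and the numbers*
$$\gamma_{pq}=\frac{b_p-b_q}{\mu_p-\mu_q},\qquad p<q.\qquad\blacksquare$$

The list in [9, Section 7] has an extra factor $2$, which disappears in a basis that is orthonormal for the trace inner product. When $f$ is convex, every $\gamma_{pq}$ is nonnegative, because $\langle b,P\mu-\mu\rangle\le f(P\mu)-f(\mu)=0$.

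Our upper bound rests on the next lemma.

**Lemma 3.2** *Let $K\subset\mathbb R^n$ be a polytope of dimension $d$, let $o\in K$, and let $g$ be $C^2$ on $\mathbb R^n$. Let $0\le c_1\le\cdots\le c_d$, and let $\rho_0,\dots,\rho_d$ be numbers with $\rho_d=0$. Suppose that*

*(i) for $y\in K$ and $1\le i\le d$, every $i$-dimensional subspace contains a unit vector $v$ with $\langle v,\nabla^2g(y)v\rangle\ge c_i$;*

*(ii) $\|y-o\|^2\ge\rho_i$ on every $i$-dimensional face of $K$.*

*Then*
$$\max_Kg-g(o)\ge\frac12\sum_{i=1}^dc_i(\rho_{i-1}-\rho_i).$$

**Proof.** By adding $\varepsilon\|y\|^2$ to $g$ and then letting $\varepsilon\to0$, we may assume that the inequality in (i) is strict. Let $K_i$ be the union of the $i$-dimensional faces. Put $c_0=0$ and
$$M_i=\max_{y\in K_i}\Big\{g(y)-\frac{c_i}2\big(\|y-o\|^2-\rho_i\big)\Big\}.$$
For $i\ge1$, condition (i) prevents a maximizer $y$ from lying in the relative interior of an $i$-dimensional face. Thus $y\in K_{i-1}$. Using (ii) and $c_{i-1}\le c_i$, we get
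$$M_{i-1}\ge g(y)-\frac{c_i}2\big(\|y-o\|^2-\rho_{i-1}\big)=M_i+\frac{c_i}2(\rho_{i-1}-\rho_i).$$
Sum these inequalities, and note that $M_d\ge g(o)$ and $M_0\le\max_Kg$. ■

For the lower bounds we separate equal coordinates one at a time, each at a much smaller scale than the last. The following functions perform one such step.

**Definition 3.3** *Let $L>0$. An **$L$-corner** on $\mathbb R^m$ is a symmetric, convex, Lipschitz, $C^\infty$ function $\phi$ such that $\phi(x)-x_1$ is constant near $Le^1$.*

Since a corner is affine near $Le^1$, the next step can be placed there, and the Hessians of the different steps do not accumulate.

**Lemma 3.4** *Let $\mathcal M\subset S^n$ be a set of positive semidefinite matrices, invariant under conjugation by permutations, such that $0\preceq M'\preceq M\in\mathcal M$ implies $M'\in\mathcal M$. Let $D\in\mathcal M$ be diagonal, let $L>0$, and let $1\le j\le n$. Suppose that for each $2\le m\le j$ there is an $L$-corner $\phi_m$ on $\mathbb R^m$ whose Hessians, padded with zeros, belong to $\mathcal M$.*

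*Then for every $\varepsilon>0$ there are a symmetric, convex, $C^\infty$ function $f$ on $\mathbb R^n$ and a point $\mu$ with distinct entries such that*

*(i) for every $x$ there is $M\in\mathcal M$ with $\nabla^2f(x)\preceq M+2\varepsilon I$;*

*(ii) $\nabla^2f(\mu)=D+\varepsilon I$;*

*(iii) $\gamma_{pq}=\varepsilon+1/L$ for at least $E(j)$ pairs $p<q$.*

**Proof.** Fix a partition attaining $E(j)$. Choose $\mu^0\in\mathbb R^n$ constant on each part, with different values on different parts. We construct a finite sequence of pairs $(f,z)$, with $f$ symmetric and $C^\infty$ and $z\in\mathbb R^n$, having two properties.

(A) Near $\nu=\mu^0+Lz$, the function $f(x)-\frac\varepsilon2\|x\|^2-\langle z,x\rangle$ is constant.

(B) For every $x$, the matrix $\nabla^2f(x)-\varepsilon I$ is within $\varepsilon/2$, in operator norm, of a member of $\mathcal M$.

Property (B) implies convexity and (i). We start with $f=\frac\varepsilon2\|x\|^2$ and $z=0$.

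*Inserting a function at $\nu$.* Let $\phi$ be a $C^\infty$ Lipschitz function on $\mathbb R^n$, with Hessians in $\mathcal M$, that is invariant under the permutations fixing $\nu$. Choose a ball about $\nu$ on which (A) holds, so small that the balls of the same radius about distinct points $P\nu$ are disjoint. Let $\chi$ be a smooth cutoff supported inside this ball, radial about $\nu$, with $0\le\chi\le1$ and $\chi=1$ near $\nu$. For $\tau>0$ put
$$u(x)=\tau^2\chi(x)\,\phi\big((x-\nu)/\tau\big).$$
For each distinct point $P\nu$, add $u(P^Tx)$ to $f$. This term depends only on $P\nu$, so the new function is symmetric.

Because $\phi$ is Lipschitz, the function $\tau^2\phi((x-\nu)/\tau)$ and its gradient are uniformly $O(\tau)$ on the ball. The new Hessian there is therefore
$$\varepsilon I+\chi(x)\nabla^2\phi\big((x-\nu)/\tau\big)+O(\tau).$$
Nothing changes outside the balls. Hence (B) is preserved for all small $\tau$.

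*Separating the coordinates.* Suppose that some value occurs $m\ge2$ times in $\nu$. Let $J$ be the set of indices at which it occurs, and pick $p\in J$. No step will create new equalities between coordinates, so $J$ lies in one part and $m\le j$. Insert the function $x\mapsto\phi_m((x_i)_{i\in J})$.

For small $\tau$, the function $u(x)-\tau x_p$ is constant near $\nu+\tau Le^p$. Thus (A) holds with $z$ replaced by $z+\tau e^p$. Also for small $\tau$, the new point $\nu$ has one more distinct entry and no new equalities. After finitely many steps we reach a point $\mu=\mu^0+Lz$ with distinct entries.

*The last step.* Insert at $\mu$ the function $\sum_iD_{ii}\sqrt{1+x_i^2}$. Its Hessians lie between $0$ and $D$. At the origin its gradient is zero and its Hessian is $D$. So (B) and (ii) hold, and $\nabla f(\mu)=\varepsilon\mu+z$. If $p$ and $q$ lie in the same part, then $\mu_p-\mu_q=L(z_p-z_q)$, which gives (iii). ■

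## 4 The eigenvalues of the Hessian

This section is devoted to the following theorem.

**Theorem 4.1 (Harmonic Means)** *For all $n\ge2$, all $a_1\ge\cdots\ge a_n>0$ and all $1\le k\le N$,*
$$s_k(a)\le\Lambda_k(a)\le56\,s_k(a).$$
*The upper bound also holds if some of the $a_i$ are $+\infty$, with the conventions $1/\infty=0$ and $1/0=\infty$.*

We begin by bounding a single divided difference. The bound improves with the number of eigenvalues lying between $\mu_p$ and $\mu_q$.

**Lemma 4.2** *Let $f$ be $a$-admissible, with infinite $a_i$ allowed, and let $\mu_1>\cdots>\mu_n$. Then $\gamma_{pq}\le28h_{q-p}$ for all $p<q$.*

**Proof.** By adding $\frac\varepsilon2\|x\|^2$ to $f$ and $\varepsilon$ to each $a_i$, and passing to the limit, we may assume that $f$ is strongly convex. Its convex conjugate $g$ is then symmetric and $C^2$ on $\mathbb R^n$, with
$$\nabla^2g(\nabla f(x))=(\nabla^2f(x))^{-1}.$$
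The $i$-th smallest eigenvalue of $\nabla^2g$ is at least $c_i=1/a_i$. By the Courant–Fischer theorem, $g$ satisfies condition (i) of Lemma 3.2.

Put $b=\nabla f(\mu)$, so that $\nabla g(b)=\mu$, and write
$$d=q-p,\qquad m=d+1,\qquad\delta=\mu_p-\mu_q,\qquad t=\tfrac12(b_p-b_q)>0.$$
Split $\{p,\dots,q\}$ into $U=\{i:b_i-b_q\ge t\}$ and its complement $V$. Then $p\in U$, $q\in V$, and $b_p-b_v\ge t$ for $v\in V$. Consider the points
$$b+t(e^v-e^p)\quad(v\in V),\qquad b+t(e^q-e^u)\quad(u\in U).\tag{2}$$
Each lies on the segment from $b$ to a transposition of $b$, so $g\le g(b)$ at each of them.

Let $K$ be a simplex whose vertices are $b$ and some of these points. Suppose that $o\in K$ gives total barycentric weight $\theta$ to the vertices other than $b$. Convexity gives
$$\max_Kg-g(o)=g(b)-g(o)\le\langle\mu,b-o\rangle\le\theta t\delta.\tag{3}$$
We apply this to two simplices.

*The first simplex.* Take $b$ and the larger of the two families in (2). Its size $r$ satisfies $m/2\le r\le d$. The resulting simplex is congruent to the convex hull of $te^1,\dots,te^{r+1}$. Let $o$ be its barycentre. We may take
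$$\rho_i=t^2\Big(\frac1{i+1}-\frac1{r+1}\Big),\qquad\theta=\frac r{r+1}\le\frac dm.$$
Lemma 3.2 and (3) yield
$$\sum_{i=1}^rw_ic_i\le\frac{2d}m\cdot\frac\delta t.\tag{4}$$

*The second simplex.* Take $b$ and all the points in (2). The two families share exactly the point $b+t(e^q-e^p)$. The index pairs involved form a tree on $\{p,\dots,q\}$, so we obtain a simplex of dimension $d$.

Denote the barycentric coordinate of $b$ by $\alpha_*$, that of the shared point by $\alpha_0$, and that of the vertex involving $l$, for $p<l<q$, by $\alpha_l$. A point $b+z$ of the simplex satisfies
$$z_l=\pm t\alpha_l,\qquad\sum_{v\in V}z_v=t(1-\alpha_*),\qquad z_q+\sum_{u\in U\setminus\{p\}}z_u=t\alpha_0,\tag{5}$$
where the sign depends only on $l$. Define $o$ by $\alpha_0=1/4$ and $\alpha_l=1/(2d)$. At $o$ we have $\alpha_*\ge1/4$, so $\theta\le3/4$.

Let $y$ lie in an $i$-dimensional face, so that at least $d-i$ of its barycentric coordinates vanish. The vector $y-o$ has sum zero and at most $m$ nonzero entries. If $\alpha_0$ or $\alpha_*$ vanishes at $y$, then by (5) some subset of these entries has a sum of absolute value at least $t/4$. Hence $\|y-o\|_1\ge t/2$ and $\|y-o\|^2\ge t^2/(4m)$. Otherwise at least $d-i$ entries of $y-o$ have absolute value $t/(2d)$. In both cases
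$$\|y-o\|^2\ge\rho_i:=\frac{(d-i)t^2}{4dm}.$$
Lemma 3.2 and (3) now yield
$$\sum_{i=1}^dc_i\le6dm\,\frac\delta t.\tag{6}$$

*Combining the estimates.* If $r<d$, the average of $w_{r+1},\dots,w_d$ is $1/((r+1)m)\le2/m^2$. The $w_i$ decrease and the $c_i$ do not, so Chebyshev's sum inequality and (6) give
$$\sum_{i=r+1}^dw_ic_i\le\frac{12d}m\cdot\frac\delta t.$$
This is trivial if $r=d$. Adding (4), we obtain
$$\frac1{h_d}=\frac md\sum_{i=1}^dw_ic_i\le\frac{14\delta}t=\frac{28}{\gamma_{pq}}.\qquad\blacksquare$$

Next we construct the corners. Bounds on intermediate eigenvalues are not preserved by averaging, so the smoothing requires some care.

**Lemma 4.3** *Let the $a_i$ be finite, let $2\le m\le n$, and let $L>1/h_{m-1}$. There is an $L$-corner $\phi$ on $\mathbb R^m$ with $\lambda_i(\nabla^2\phi(x))\le a_i$ for all $x$ and all $i\le m$.*

**Proof.** For $1\le i<m$, put $c_i=1/a_i$ and
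$$S_i(y)=y_1+\cdots+y_i-iy_{i+1}.$$
Also put $S_0=0$ and $c_0=0$. Then $\sqrt{w_i}\,S_i(y)=\langle u^i,y\rangle$, where $u^1,\dots,u^{m-1}$ is the Helmert orthonormal basis of the vectors with sum zero. Define
$$Q(y)=\frac12\sum_{i<m}c_iw_iS_i(y)^2,\qquad M=\sum_{i<m}a_iu^i(u^i)^T.$$
Let $K$ be the set of $y$ with $y_1\ge\cdots\ge y_m\ge0$ and $\sum y_i=1$. Since $S_i-S_{i-1}=i(y_i-y_{i+1})$, we have
$$0\le S_1\le\cdots\le S_{m-1}\quad\text{on }K.\tag{7}$$

Choose $\eta>0$ with $(m+1)\eta\le L-1/h_{m-1}$. Put $\zeta=(m-1,\dots,1,0)$ and
$$\psi(x)=\max_{y\in K}\{\langle x-\eta\zeta,y\rangle-Q(y)\}.$$
The maximizer $y(x)$ is unique. Thus $\psi$ is convex, Lipschitz and $C^1$, with $\nabla\psi(x)=y(x)$. By the rearrangement inequality,
$$\phi_0(x):=\psi(\bar x)=\max_P\psi(Px),$$
so $\phi_0$ is symmetric, convex and Lipschitz. Let $\phi=\phi_0*\kappa$, where $\kappa$ is a smooth radial probability density supported in the ball of radius $\eta/4$.

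*The function $\phi$ equals $\psi*\kappa$ near $\mathbb R^m_\downarrow$.* The optimality conditions at $y=y(x)$ read
$$x-\eta\zeta-\nabla Q(y)=\omega(1,\dots,1)-\sum_{l<m}\nu_l(e^l-e^{l+1})-\nu_me^m,$$
where $\omega\in\mathbb R$ and all $\nu_l\ge0$. Put $\nu_0=0$. If $y_i>y_{i+1}$, then $\nu_i=0$. Taking the inner product with $e^i-e^{i+1}$ and using (7), we get
$$x_i-x_{i+1}=\eta+\frac{c_iS_i(y)-c_{i-1}S_{i-1}(y)}i+\nu_{i-1}+\nu_{i+1}\ge\eta.$$
So the derivative of $\psi$ along $e^i-e^{i+1}$ vanishes wherever $x_i-x_{i+1}<\eta$. In particular, $\psi$ is unchanged by swapping adjacent coordinates that differ by less than $\eta$.

If $x$ is within $\eta/2$ of $\mathbb R^m_\downarrow$, any two of its coordinates that are out of order differ by less than $\eta$. Sorting by adjacent swaps gives $\phi_0(x)=\psi(x)$, and the claim follows.

*The Hessian bound.* For $y=y(x)$ and $y'\in K$, first-order optimality gives
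$$\langle x-\eta\zeta,y'\rangle-Q(y')\le\psi(x)-Q(y'-y).$$
Since $y'-y$ has sum zero,
$$\psi(x+z)-\psi(x)-\langle y,z\rangle\le\max_{\sum v_i=0}\{\langle z,v\rangle-Q(v)\}=\tfrac12\langle z,Mz\rangle.$$
Thus $\frac12\langle x,Mx\rangle-\psi(x)$ is convex, and $\nabla^2(\psi*\kappa)\preceq M$. The eigenvalues of $M$ are $a_1,\dots,a_{m-1},0$. This proves the required bounds for $\phi$ on $\mathbb R^m_\downarrow$, and by symmetry everywhere.

*The behaviour near $Le^1$.* For $y\in K$ we have $S_i(e^1)=1$ and
$$\sum_{i<m}w_i(1-S_i(y))=\sum_{i<m}\langle u^i,e^1\rangle\langle u^i,e^1-y\rangle=1-y_1.$$
By convexity of $Q$, then by (7) and Chebyshev's sum inequality with weights $w_i$,
$$Q(e^1)-Q(y)\le\sum_{i<m}w_ic_i(1-S_i(y))\le\frac{1-y_1}{h_{m-1}}.$$
On the other hand, if $\|x-Le^1\|<\eta$, our choice of $\eta$ gives
$$\langle x-\eta\zeta,e^1-y\rangle=\sum_{l\ge2}y_l\big(x_1-x_l-\eta(l-1)\big)\ge\frac{1-y_1}{h_{m-1}}.$$
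Hence $y(x)=e^1$ on this ball, and $\phi(x)-x_1$ is constant near $Le^1$. ■

**Proof of Theorem 4.1.** Write $s=s_k(a)$.

*Lower bound.* Let $j-1$ be the number of indices $i\le n-1$ with $h_i\ge s$. Definition 2.2 gives
$$E(j)+\#\{i:a_i\ge s\}\ge k.$$
Fix $L>1/s$. By Lemma 4.3, we can apply Lemma 3.4 with
$$\mathcal M=\{M\succeq0:\lambda_i(M)\le a_i\text{ for all }i\},\qquad D=\operatorname{Diag}a.$$
For the resulting $f$, Theorem 3.1 gives at least $k$ eigenvalues of $\nabla^2(f\circ\lambda)(\operatorname{Diag}\mu)$ that are at least $1/L$. The function $f/(1+2\varepsilon/a_n)$ is $a$-admissible. Letting $\varepsilon\to0$ and $L\to1/s$ gives $\Lambda_k(a)\ge s$.

*Upper bound.* We may assume $s<\infty$. This time let $j-1$ be the number of indices $i\le n-1$ with $h_i>s$, so that
$$E(j)+\#\{i:a_i>s\}\le k-1.\tag{8}$$
Let $f$ be $a$-admissible. By continuity it suffices to treat matrices with eigenvalues $\mu_1>\cdots>\mu_n$. Call the interval $[\mu_q,\mu_p]$ *steep* if $\gamma_{pq}>56s$.

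Let $[\mu_v,\mu_u]$ be a connected component of the union of the steep intervals, and choose a minimal family of steep intervals covering it. No point lies in three members of this family. Since $b=\nabla f(\mu)$ is nonincreasing, summing over the family gives
$$2(b_u-b_v)\ge\sum(b_p-b_q)>56s\sum(\mu_p-\mu_q)\ge56s(\mu_u-\mu_v).$$
Lemma 4.2 now gives $h_{v-u}>s$. Hence $v-u\le j-1$, and the component contains at most $j$ of the points $\mu_i$.

It follows that at most $E(j)$ intervals are steep. By Theorem 3.1 and (8), at most $k-1$ eigenvalues of the Hessian exceed $56s$. ■

**Corollary 4.4** *Fix $1\le j\le n$ and $1\le k\le N$. There is a finite constant $C$ such that*
$$\sup_{Y\in S^n}\lambda_k(\nabla^2(f\circ\lambda)(Y))\le C\sup_{x\in\mathbb R^n}\lambda_j(\nabla^2f(x))$$
*for every symmetric, convex, $C^2$ function $f$ on $\mathbb R^n$ if and only if $k\ge j+E(j)$. In that case one may take $C=56j^2$. If $k=j+E(j)$ and $j<n$, then necessarily $C\ge j^2$.*

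**Proof.** Take $a_1=\cdots=a_{j-1}=A$ and $a_j=\cdots=a_n=\alpha$, where $0<\alpha<A$. Exactly $j-1+E(j)$ terms of the list equal $A$. All the others are at most $j^2\alpha$. With $A=\infty$, the upper bound in Theorem 4.1 gives sufficiency.

With $\alpha=1$ and finite $A\to\infty$, the lower bound gives necessity. When $j<n$, the next term of the list is $h_j$, which tends to $j^2$. ■

**Note 4.5** The constant $1$ in the lower bound of Theorem 4.1 is attained when all the $a_i$ are equal. We do not claim that $56$ is optimal. Adding a multiple of $\|x\|^2$ to $f$ shifts both spectra equally, so the theorem also treats any uniform lower bound on $\nabla^2f$, with eigenvalues measured from that bound.

## 5 The Laplacian

We now bound the sum of the eigenvalues. Let $T_n$ be the supremum of $\operatorname{tr}\nabla^2(f\circ\lambda)(Y)$ over all $Y\in S^n$ and all symmetric, convex, $C^2$ functions $f$ satisfying $\operatorname{tr}\nabla^2f\le1$ on $\mathbb R^n$.

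The theorem of Lewis and Sendov gives $T_n\le n(n+1)/2$. A separable function $\sum g(x_i)$ in this class has $g''\le1/n$, and so yields at most $(n+1)/2$.

**Theorem 5.1** *As $n\to\infty$,*
$$T_n=(1+o(1))\frac{n^2}{2\log n}.$$

**Proof.** Fix $\theta>0$.

*Lower bound.* Put $\sigma=\theta/n$. For $2\le m\le n$, define on $\mathbb R^m$
$$\phi_0(x)=\max\Big\{\langle x,y\rangle-\sum_i(y_i+\sigma)\log(y_i+\sigma):\ y\ge0,\ \sum_iy_i=1\Big\}.$$
This function is symmetric, convex and Lipschitz. Its gradient is the maximizer, which is Lipschitz in $x$ by strong concavity. It is given by
$$y_i=\max\{\exp(x_i-\omega)-\sigma,\,0\},$$
where $\omega$ is determined by $\sum y_i=1$.

The number $\omega$ is nondecreasing in each $x_i$. Hence $\partial y_i/\partial x_i\le y_i+\sigma$ and $\operatorname{tr}\nabla^2\phi_0\le1+\theta$ almost everywhere. Also, $y=e^1$ whenever $x_1-x_i\ge\log(1+1/\sigma)$ for all $i\ge2$. For any $L>\log(1+n/\theta)$, a sufficiently fine radial mollification of $\phi_0$ is therefore an $L$-corner with the same trace bound.

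Apply Lemma 3.4 with $\mathcal M=\{M\succeq0:\operatorname{tr}M\le1+\theta\}$, $D=0$ and $j=n$. Dividing the resulting function by $1+\theta+2n\varepsilon$ and passing to the limit in $\varepsilon$ and $L$, we get
$$T_n\ge\frac{n(n-1)}{2(1+\theta)\log(1+n/\theta)}.\tag{9}$$

*Upper bound.* We use a Gaussian argument in the spirit of Sudakov's minoration (see [8]). Let $G_r$ be the expected maximum of $r$ independent standard normal variables, so that $G_r^2\sim2\log r$. Take $n$ large and $r=\lfloor n/(\log n)^2\rfloor$.

Let $f$ be as in the definition of $T_n$, let $\mu_1>\cdots>\mu_n$, and put $b=\nabla f(\mu)$. Since $0\preceq\nabla^2f\preceq I$, the gradient is $1$-Lipschitz. Comparing it at $\mu$ and at a transposition of $\mu$ shows that every $\gamma_{pq}\le1$.

Fix $r<p<q\le n-r$, and put $t=b_p-b_q$. For $q<i\le q+r$, consider the tangent planes of $f$ at $\mu$ and at the point obtained by swapping $\mu_p$ and $\mu_i$. They give
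$$f(x)-f(\mu)-\langle b,x-\mu\rangle\ge\max\{0,(b_p-b_i)(x_i-x_p)\}\ge t(x_i-x_p).$$
Set $x=\mu+v\xi$, where $v\ge0$ and $\xi$ is a standard Gaussian vector. By the heat equation and the trace bound, the left side has expectation at most $v^2/2$. Maximizing over $i$ and taking expectations, we find
$$v^2/2\ge t\big(vG_r-(\mu_p-\mu_{q+r})\big).$$
The choice $v=tG_r$ gives $t\le2(\mu_p-\mu_{q+r})/G_r^2$. The same argument for $f(-x)$ gives $t\le2(\mu_{p-r}-\mu_q)/G_r^2$. Therefore
$$\gamma_{pq}\le\frac2{G_r^2}\Big(1+\frac{\min\{\mu_{p-r}-\mu_p,\ \mu_q-\mu_{q+r}\}}{\mu_p-\mu_q}\Big).\tag{10}$$

Call the pair *bad* if the last fraction exceeds $\theta$. Fix $p$, and count the bad pairs whose minimum is $\ell=\mu_{p-r}-\mu_p$. For these, $\mu_q$ lies in an interval of length $\ell/\theta$, and $\mu_q-\mu_{q+r}\ge\ell$. Each residue class modulo $r$ thus contains at most $1+1/\theta$ such indices $q$. The other case is counted in the same way with $q$ fixed. So there are at most $2nr(1+1/\theta)$ bad pairs.

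At most $2nr$ pairs have $p\le r$ or $q>n-r$. We use $\gamma_{pq}\le1$ for these and for the bad pairs, and (10) for all the others. Theorem 3.1 and continuity give
$$T_n\le1+2nr\Big(2+\frac1\theta\Big)+\frac{(1+\theta)n^2}{G_r^2}=(1+\theta+o(1))\frac{n^2}{2\log n}.$$
Since $\theta$ is arbitrary, this and (9) prove the theorem. ■

## 6 Examples

**Example 6.1** Let $a_i=i^{-\alpha}$ with $\alpha>0$. Take $k\le\binom n2$ and put $j=\lceil k/n\rceil$. The estimates $n(i-1)/4\le E(i)\le n(i-1)/2$ give
$$h_{\min\{4j,\,n-1\}}\le s_k(a)\le h_j.$$
Theorem 4.1 then yields, with constants depending only on $\alpha$,
$$\Lambda_k(a)\asymp\begin{cases}1,&\alpha<1,\\ 1/\log(2+k/n),&\alpha=1,\\ (1+k/n)^{1-\alpha},&\alpha>1.\end{cases}$$
Thus $\alpha=1$ is the critical exponent at which decay starts to pass from $f$ to $F$.

The comparison of extreme eigenvalues in [9] needs no convexity of $f$, and it holds on every convex symmetric domain. For $n\ge3$, the next two examples show that neither feature extends to the case $j=2$ of Corollary 4.4.

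**Example 6.2** Consider the discriminant
$$f(x)=\prod_{p<q}(x_p-x_q)^2.$$
On each region where the coordinates are strictly ordered, $\log f$ is concave. There
$$\nabla^2f=f\cdot\big(\nabla^2\log f+\nabla\log f\,(\nabla\log f)^T\big)$$
has at most one positive eigenvalue. By continuity, $\lambda_2(\nabla^2f)\le0$ on all of $\mathbb R^n$.

Let $\mu$ maximize $f$ on the unit sphere. Its entries are distinct, and homogeneity gives $\nabla f(\mu)=n(n-1)f(\mu)\mu$ and $\langle\mu,\nabla^2f(\mu)\mu\rangle>0$. Hence every $\gamma_{pq}$ is positive, and $\nabla^2F(\operatorname{Diag}\mu)$ has $\binom n2+1$ positive eigenvalues.

**Example 6.3** Let $\mu$ be a unit vector with distinct entries. Choose $\theta<1<R$ so close to $1$ that the caps
$$\{x:\|x\|\le R,\ \langle P\mu,x\rangle\ge\theta\}$$
are pairwise disjoint. The function
$$f(x)=\sum_P\max\{\langle P\mu,x\rangle-\theta,0\}^3$$
is symmetric, convex and $C^2$. On the ball of radius $R$, at most one term is nonzero at any point, so $\lambda_2(\nabla^2f)=0$ there. However,
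$$\nabla f(\mu)=3(1-\theta)^2\mu,\qquad\nabla^2f(\mu)=6(1-\theta)\mu\mu^T.$$
Again $\nabla^2F(\operatorname{Diag}\mu)$ has $\binom n2+1$ positive eigenvalues.
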